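# Residual Random Greedy and dependent rounding in extendible systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipage rounding and swap rounding turn a point of a matroid polytope into a random independent set that, for every submodular function, is at least as good in expectation as independent sampling. We ask which other constraints admit such a rounding after the point is scaled by a constant. Among contraction-closed classes of independence systems, we show that these are exactly the classes whose members are $k$-extendible for some fixed $k$.

Our algorithms are variants of Residual Random Greedy. They round a point $x$ lying in the polytopes of one or more extendible systems whose parameters sum to $k$. They run in expected polynomial time when a convex decomposition of $x$ in each polytope is given. With $F$ denoting the multilinear extension, we prove the following.

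1. The first algorithm has expected value at least $F((1-2^{-1/k})x)$ for every monotone submodular function. Over all such instances this scale, about $(\ln 2)/k$, is asymptotically optimal.
2. For any fixed $\varepsilon\in(0,1)$, the second algorithm has marginals exactly $y=(1-\varepsilon)x/(4k)$ and expected value at least $F(y)$ for every submodular function. Its output is therefore negatively correlated and obeys Chernoff bounds.
3. If $k$ is the least integer for which a system is $k$-extendible, then some contraction of the system admits no such rounding at any scale above $2\ln(k+1)/k$.

*Keywords:* Submodular functions, Dependent rounding, Randomized Greedy, Extendible systems, Lovász local lemma

## 1. Introduction

Let $\mathcal N$ be a finite set. We call $f:2^{\mathcal N}\to\mathbb R$ *submodular* when $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$, and *monotone* when adding elements never lowers its value. For $y\in[0,1]^{\mathcal N}$, let $S(y)$ contain each element $u$ independently with probability $y(u)$. The *multilinear extension* of $f$ is $F(y):=\mathbb E[f(S(y))]$. We say that a random set $R$ *dominates* $y$ if

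$$\mathbb E[f(R)]\ge F(y)\quad\text{for every submodular } f:2^{\mathcal N}\to\mathbb R .$$

Taking $f(S)=\pm\mathbf 1[u\in S]$ shows that such a set has marginals $\Pr[u\in R]=y(u)$. Domination also implies negative correlation and Chernoff bounds, so a dominating set can replace an independent sample in many arguments.

Pipage rounding [6] and swap rounding [7] produce, for every point of a matroid polytope, a random independent set that dominates it. This fails already for two matroids. The only random matching of the 4-cycle with all marginals $1/2$ is a uniformly random perfect matching, in which opposite edges are perfectly correlated. Beyond matroids, one can therefore only hope to dominate a scaled point $cx$.

Our starting point is Residual Random Greedy (RRGREEDY) [5], in the form given to it by Bérczi, Chandrasekaran, Király and Pillai [3] for $k$ matroids. Their algorithm samples an element from a fractional solution, contracts it, and repeats. Their analysis carries along a residual fractional point, which is repaired by exchanges after every insertion. It shows that the output is worth at least a $1/(k+1)$ fraction of the Lovász extension of any feasible point.

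The Lovász extension is the value of the *worst* distribution with the given marginals. A comparison with independent sampling meets an obstacle: one insertion deletes several elements at once, which correlates them positively. This suggests two questions.

1. Can a residual greedy process match independent sampling at scale $\Theta(1/k)$?
2. For which constraints is this possible at all?

We answer the first question affirmatively, and the second for all contraction-closed classes. The answer is a notion that Mestre [12] introduced to explain the performance of the greedy algorithm. An *independence system* is a nonempty family $\mathcal I\subseteq2^{\mathcal N}$ closed under taking subsets. For an integer $k\ge1$, it is *$k$-extendible* if the following holds: whenever $A\subseteq B\in\mathcal I$, $u\notin B$ and $A+u\in\mathcal I$, there is $Y\subseteq B-A$ with $|Y|\le k$ and $B-Y+u\in\mathcal I$.

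The 1-extendible systems are the matroids. The $k$-extendible systems include intersections of $k$ matroids, matroid $k$-parity constraints, and the stable sets of graphs with no induced $K_{1,k+1}$.

### 1.1. Our contributions

Let $P(\mathcal I)$ be the convex hull of the indicator vectors $\chi^I$, $I\in\mathcal I$. An *instance of order $k$* consists of

- systems $\mathcal I_1,\dots,\mathcal I_s$ on $\mathcal N$, where $\mathcal I_j$ is $k_j$-extendible and $k_1+\dots+k_s=k$, and
- a point $x\in P(\mathcal I_1)\cap\dots\cap P(\mathcal I_s)$.

One extreme is the LP relaxation for $k$ matroids used in [3]. The other is the polytope of a single $k$-extendible system.

Our algorithms receive independence oracles and, for each $j$, a convex combination $x=\sum_i\lambda_{ji}\chi^{J_{ji}}$ with $J_{ji}\in\mathcal I_j$ and rational coefficients. For a matroid, such a combination can be computed from $x$ in polynomial time [10]. Neither algorithm evaluates $f$, so one output distribution serves all functions.

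The first algorithm is stated in Fig. 1. It keeps a current set $A$ and shrinks the sets $J_{ji}$ so that $A\cup J_{ji}\in\mathcal I_j$ always holds. To make room for a new element $u$, it *repairs* each $J_{ji}$ by deleting at most $k_j$ elements (Lemma 1.7). The *residual point* is

$$z(v):=\min_{j}\sum_{i:\,v\in J_{ji}}\lambda_{ji}.$$

We write $z^u$ for the residual point that would result from repairing all the sets for $u$.

```
STATIONARYRRGREEDY
Input: an instance of order k, with its convex combinations
Initialize A ← ∅
While z ≠ 0:
    For each u in supp(z), compute d^u ← z − z^u
    Find a probability distribution π on supp(z) such that
        Σ_u π(u) d^u(v) ≤ k π(v)  for every v in supp(z)
    Sample u from π
    Repair every set J_ji for u, and set A ← A + u
Return A
```
**Fig. 1.** Rounding for monotone functions.

**Theorem 1.1.** *On every instance of order $k$, given with its convex combinations, STATIONARYRRGREEDY runs in expected polynomial time. It returns a common independent set $R$ such that, for every monotone submodular $f$,*

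$$\mathbb E[f(R)]\ge F(y)\ge F\big((1-2^{-1/k})x\big),\qquad\text{where } y(u):=1-2^{-x(u)/k}.$$

The scale $1-2^{-1/k}$ equals $(\ln2)/k-O(1/k^2)$. Part (a) of the next theorem shows that the constant $\ln 2$ is optimal over instances of order $k$. Parts (b) and (c) show that the order $1/k$ is optimal in both extreme cases, although we do not determine the constants there.

**Theorem 1.2.** *Let $c\in(0,1]$. In each of the following cases there are an instance of order $k$ of the stated form and a monotone submodular $f$ such that $f(I)<F(cx)$ for every common independent set $I$.*

- *(a) $k\ge3$ and $c>(\ln2)/(k-2)$: a $(k-1)$-extendible system and a partition matroid.*
- *(b) $k\ge2$ and $c>1/k$: a single $k$-extendible system.*
- *(c) $k\ge2$ and $c>2(1-2^{-1/k})$: $k$ partition matroids.*

STATIONARYRRGREEDY compensates for positive correlations by selecting elements more often than $y$ prescribes, which helps only when $f$ is monotone. Our main result removes the positive correlations themselves.

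**Theorem 1.3.** *On every instance of order $k$, given with its convex combinations, and for every rational $\varepsilon\in(0,1)$, the algorithm EXACTRRGREEDY returns a common independent set that dominates $(1-\varepsilon)x/(4k)$. Its expected running time is polynomial in the input size, $k$ and $1/\varepsilon$. Moreover, for every instance of order $k$, some random common independent set dominates $x/(4k)$.*

By Theorem 1.2, this scale is optimal up to an absolute constant factor.

**Corollary 1.4.** *Let $R$ be the output in Theorem 1.3 and let $y=(1-\varepsilon)x/(4k)$.*

1. *Every $u$ satisfies $\Pr[u\in R]=y(u)$. Every $T\subseteq\mathcal N$ satisfies*
$$\Pr[T\subseteq R]\le\prod_{u\in T}y(u)\qquad\text{and}\qquad\Pr[T\cap R=\emptyset]\le\prod_{u\in T}(1-y(u)).$$
2. *For non-negative weights $w$ and convex $\varphi$, we have $\mathbb E[\varphi(w(R))]\le\mathbb E[\varphi(w(S(y)))]$.*
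3. *If $f$ is non-negative, monotone and submodular with marginal values at most 1, and $\eta\in(0,1)$, then*
$$\Pr[f(R)\le(1-\eta)F(y)]\le e^{-\eta^2F(y)/2}.$$

Finally, we show that extendibility is necessary. The *contraction* of $\mathcal I$ by $C\in\mathcal I$ is $\mathcal I/C:=\{S\subseteq\mathcal N-C: S\cup C\in\mathcal I\}$. For $c\in(0,1]$, call $\mathcal I$ *$c$-roundable* if for every $x\in P(\mathcal I)$ some random member of $\mathcal I$ dominates $cx$.

**Theorem 1.5.**

*(i) Let $k$ be the least positive integer for which $\mathcal I$ is $k$-extendible. Every contraction of $\mathcal I$ is $1/(4k)$-roundable, and some contraction is not $c$-roundable for any $c>2\ln(k+1)/k$.*

*(ii) For a class of independence systems closed under contraction, the following are equivalent. In (b)–(e), one constant $c\in(0,1]$ must work for every member $\mathcal I$ of the class and every $x\in P(\mathcal I)$.*

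- *(a) For some $k$, every member is $k$-extendible.*
- *(b) Some random $R\in\mathcal I$ dominates $cx$.*
- *(c) Every monotone submodular $f$ satisfies $\max_{I\in\mathcal I}f(I)\ge F(cx)$.*
- *(d) Some random $R\in\mathcal I$ has marginals $cx$ and no positively correlated pair of distinct elements.*
- *(e) Some random $R\in\mathcal I$ has marginals at least $cx$ and satisfies $\Pr[R\cap T=\emptyset]\le\psi(x(T))$ for all $T$. Here $\psi$ depends only on the class, and $\psi(t)\to0$ as $t\to\infty$.*

Condition (e) is a very weak form of concentration. In a contraction-closed class it already implies, after a change of constant, all the conclusions of Corollary 1.4.

**Remark 1.6.** The classical analysis of the greedy algorithm also covers the larger class of $k$-systems, but our theorems do not extend to that class. Appendix A.2 gives $(1+\varepsilon)$-systems on $n$ elements for which even condition (c) forces $c=O(\log n/\sqrt{\varepsilon n})$.

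### 1.2. Related work

Dependent rounding in a matroid was developed in [6, 7]. Qiu and Singla [14] studied domination under the name *submodular dominance*, and showed that it implies the inequalities in Corollary 1.4(1). For bipartite graphs, the rounding of Gandhi, Khuller, Parthasarathy and Srinivasan [17] gives negative correlation among the edges at a common vertex. For matchings and for two matroids, Chekuri, Vondrák and Zenklusen [8] obtain concentration of linear functions while nearly preserving the marginals.

Contention resolution schemes [9] give guarantees of the form $\mathbb E[f(R)]\ge cF(x)$. For $k$ matroids and monotone $f$, the scheme of Adamczyk and Włodarczyk [2] has $c=1/(k+1)$. Adamczyk, Arndt, Moseley, Pruhs and Zlatin [1] recently proved lower-tail bounds for that scheme, with $F(x)/(k+1)$ as the benchmark. Their benchmark and that of Theorem 1.1 are incomparable. Theirs is larger by a constant factor for linear functions and large $k$, while ours can be larger by a factor close to $k+1$ when $f$ saturates. Their results do not prescribe the marginals or assert negative correlation.

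Repairing a convex decomposition after each insertion is an idea we take from [2, 3]. The analyses in [1, 2, 3] use matroid exchange maps to bound how often a given element is deleted. Extendibility provides no such maps, and we obtain the required bounds by choosing the rates at which elements are processed.

The potential behind Theorem 1.1 is a submodular version of the potential of Erdős and Selfridge [11] for positional games, in Beck's biased form [18]. Theorem 1.3 uses the distribution introduced by Shearer [16] in his work on the local lemma; see also [15]. The recent paper [19] uses this distribution on the matchings of a fixed graph and compares it with independent rounding.

We claim no novelty for the facts about a fixed graph in Section 3.1. An extendible system, however, need not be described by any graph. The new steps are to build the graph adaptively while sampling from it, and to keep its degrees bounded in every execution. Our procedure for tossing the required coins is modelled on the branching process of Moser and Tardos [13].

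### 1.3. Preliminaries

We write $A+u$ for $A\cup\{u\}$, $A-B$ for $A\setminus B$, and $x(T)$ for $\sum_{u\in T}x(u)$. The marginal value of $u$ is $f(u|A):=f(A+u)-f(A)$, which is $0$ when $u\in A$. If $f$ is monotone and submodular, then $f(u|A)$ is non-negative and non-increasing in $A$. It is immediate from the definition that contractions of a $k$-extendible system are $k$-extendible.

Both algorithms use extendibility only through the following repair operation.

**Lemma 1.7.** *Let $\mathcal I$ be $k$-extendible. Let $A$ and $J$ be disjoint with $A\cup J\in\mathcal I$, and let $u\notin A$ satisfy $A+u\in\mathcal I$. With at most $|J|$ oracle calls one can find $D\subseteq J$ such that $|D|\le k$, $u\notin J-D$, and $(A+u)\cup(J-D)\in\mathcal I$.*

**Proof.** If $u\in J$, take $D=\{u\}$. Otherwise, greedily find a maximal $C\subseteq J$ with $(A+u)\cup C\in\mathcal I$, and let $D=J-C$. Apply extendibility to $A\cup C\subseteq A\cup J$ and $u$. It gives $Y\subseteq D$ with $|Y|\le k$ and $(A+u)\cup(J-Y)\in\mathcal I$. The maximality of $C$ forces $Y=D$. $\square$

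## 2. Analyzing STATIONARYRRGREEDY for monotone functions

We first check that the algorithm is well defined. It maintains $A\cap J_{ji}=\emptyset$ and $A\cup J_{ji}\in\mathcal I_j$ for all $j$ and $i$. If $z(u)>0$, then for every $j$ some set $J_{ji}$ contains $u$. Hence $u\notin A$, the set $A+u$ is independent in every system, and Lemma 1.7 applies.

**Lemma 2.1.** *For every $u\in\operatorname{supp}(z)$ we have $0\le d^u\le z$ and $d^u(\mathcal N)\le k$. Moreover, a distribution $\pi$ as in Fig. 1 exists.*

**Proof.** Repairs only delete elements, so $0\le z^u\le z$. The repair for $u$ lowers the total mass of $\sum_i\lambda_{ji}\chi^{J_{ji}}$ by at most $k_j$. A minimum of several numbers drops by at most the sum of their drops. Hence $d^u(\mathcal N)\le\sum_jk_j=k$.

The matrix with entries $d^u(v)/k$, for $u,v\in\operatorname{supp}(z)$, is therefore non-negative with row sums at most 1. Increase its diagonal entries until every row sums to 1, and let $\pi$ be a stationary distribution of the resulting Markov chain. Then $\sum_u\pi(u)d^u(v)/k\le\pi(v)$ for every $v$. $\square$

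For $z\in\mathbb R_+^{\mathcal N}$, let $T(z)$ contain each $v$ independently with probability $1-2^{-z(v)/k}$. The union of independent copies of $T(z)$ and $T(z')$ is distributed as $T(z+z')$. Fix a monotone submodular $f$ and define

$$\Phi(A,z):=\mathbb E[f(A\cup T(z))],\qquad g_{A,z}(v):=\mathbb E[f(v\,|\,A\cup T(z))].$$

The next lemma bounds the cost of a repair, including the effect of deleting many elements together.

**Lemma 2.2.** *If $0\le d\le z$ and $d(\mathcal N)\le k$, then*

$$\Phi(A,z)-\Phi(A,z-d)\le\frac1k\sum_v d(v)\,g_{A,z}(v).$$

**Proof.** The probability that $v\notin T(z)$ is $2^{-z(v)/k}$. Conditioning on the other elements and differentiating gives

$$\frac{\partial\Phi(A,z)}{\partial z(v)}=\frac{\ln2}{k}\,g_{A,z}(v).$$

Let $\tau\in[0,1]$, and write $T(z)$ as the union of independent copies of $T(z-\tau d)$ and $T(\tau d)$. The second set is empty with probability $2^{-\tau d(\mathcal N)/k}\ge2^{-\tau}$. Marginal values are non-negative, so $g_{A,z}(v)\ge2^{-\tau}g_{A,z-\tau d}(v)$. Therefore

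$$\begin{aligned}\Phi(A,z)-\Phi(A,z-d)&=\frac{\ln2}{k}\int_0^1\sum_vd(v)\,g_{A,z-\tau d}(v)\,\mathrm d\tau\\&\le\frac1k\sum_vd(v)\,g_{A,z}(v)\int_0^12^\tau\ln2\,\mathrm d\tau .\end{aligned}$$

The last integral equals 1. $\square$

**Proof of Theorem 1.1.** Fix the state $(A,z)$ at the start of an iteration and write $g=g_{A,z}$. Since $z^u\le z$,

$$\Phi(A+u,z^u)-\Phi(A,z^u)=g_{A,z^u}(u)\ge g(u).$$

Together with Lemmas 2.1 and 2.2, this gives

$$\sum_u\pi(u)\,\Phi(A+u,z^u)-\Phi(A,z)\ \ge\sum_{v\in\operatorname{supp}(z)}g(v)\Big(\pi(v)-\frac1k\sum_u\pi(u)d^u(v)\Big)\ \ge\ 0 .$$

Thus $\Phi$ does not decrease in expectation. There are at most $|\mathcal N|$ iterations. Initially $\Phi=\Phi(\emptyset,x)=F(y)$, and finally $\Phi=\Phi(R,0)=f(R)$. Hence $\mathbb E[f(R)]\ge F(y)$.

By concavity, $1-2^{-t/k}\ge(1-2^{-1/k})t$ for $t\in[0,1]$. As $F$ is monotone, the second inequality of the theorem follows. Each iteration makes polynomially many oracle calls and solves one linear feasibility problem of polynomial size. $\square$

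## 3. RRGREEDY with exact marginals

Suppose that accepting $u$ would delete both $v$ and $w$. To preserve the marginals, we must raise the probabilities of $v$ and $w$ whenever $u$ is rejected. To avoid correlating $v$ and $w$ positively, we must withdraw that increase from $w$ if $v$ is later accepted. Shearer's distribution carries out all corrections of this kind at once.

We collect its properties in Section 3.1, and show in Section 3.2 that the underlying graph may be built adaptively. Section 3.3 describes the algorithm, and Section 3.4 proves Theorem 1.3.

### 3.1. Properties of Shearer's distribution

Let $G$ be a finite graph whose vertices have weights $p_a>0$. We write $\Gamma(a)$ for the set of neighbors of $a$, and $\Gamma[T]$ for $T$ together with all its neighbors. A vertex set is *stable* if it contains no edge. Put $p^T:=\prod_{a\in T}p_a$ and

$$Z(U):=\sum_{T\subseteq U,\ T\text{ stable}}(-1)^{|T|}p^T .$$

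Splitting the sum according to whether $a\in T$ gives

$$Z(U+a)=Z(U)-p_aZ(U-\Gamma(a))\qquad\text{for }a\notin U.\tag{1}$$

Fix $\mu,\delta\in(0,1)$. We call $G$ *light* if every vertex satisfies

$$p_a\le(1-\delta)\,\mu\,(1-\mu)^{\deg(a)}.\tag{2}$$

Deleting vertices or edges keeps a graph light. For $a\notin U$, let

$$q(a,U):=\frac{p_aZ(U-\Gamma(a))}{Z(U)}.$$

**Lemma 3.1.** *If $G$ is light, then $Z(U)>0$ for every $U$, and $0<q(a,U)\le\mu$ for every $a\notin U$. Moreover, if $\Gamma(a)\cap U=\{b_1,\dots,b_r\}$ and $U_i:=U-\{b_1,\dots,b_i\}$, then*

$$q(a,U)=\frac{p_a}{\prod_{i=1}^r\big(1-q(b_i,U_i)\big)}.\tag{3}$$

**Proof.** We use induction on $|U|$. We have $Z(\emptyset)=1$. If $b\in U$, then (1) and the induction hypothesis give $Z(U)=Z(U-b)(1-q(b,U-b))>0$. In the same way, $Z(U_{i-1})=Z(U_i)(1-q(b_i,U_i))$ for $1\le i\le r$. Multiplying these identities gives (3). Hence $q(a,U)\le p_a(1-\mu)^{-r}\le\mu$. $\square$

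For a light graph with vertex set $V$, define $\sigma_G(X):=p^XZ(V-\Gamma[X])$ if $X$ is stable, and $\sigma_G(X):=0$ otherwise. These numbers are non-negative by Lemma 3.1. Expanding $Z$ gives

$$\sigma_G(X)=\sum_{T\supseteq X,\ T\text{ stable}}(-1)^{|T-X|}p^T .$$

By Möbius inversion,

$$\sum_{X\supseteq T}\sigma_G(X)=p^T\cdot\mathbf 1[T\text{ is stable}].\tag{4}$$

The case $T=\emptyset$ shows that $\sigma_G$ is a probability distribution. We write $\Pr_G$ and $\mathbb E_G$ when $X$ is drawn from it. By (4) and inclusion–exclusion,

$$\Pr\nolimits_G[X\cap U=\emptyset]=Z(U).\tag{5}$$

The definition also gives $\sigma_G(X+a)=p_a\,\sigma_{G-\Gamma[a]}(X)$ for $X\subseteq V-\Gamma[a]$. So, conditioned on $a\in X$, the set $X-a$ has distribution $\sigma_{G-\Gamma[a]}$. Combining this with (5), we obtain

$$\Pr\nolimits_G[a\in X\mid X\cap U=\emptyset]=q(a,U)\qquad\text{for }a\notin U.\tag{6}$$

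**Lemma 3.2.** *Let $a,b$ be distinct non-adjacent vertices of $G$, and suppose that $G+ab$ is light. Let $H:=G-\Gamma[\{a,b\}]$. Then every $h:2^V\to\mathbb R$ satisfies*

$$\mathbb E_{G+ab}[h(X)]-\mathbb E_G[h(X)]=p_ap_b\,\mathbb E_H\big[h(X+a)+h(X+b)-h(X+a+b)-h(X)\big].$$

**Proof.** Both sides are linear in $h$, so it suffices to consider $h(X)=\mathbf 1[T\subseteq X]$. If $T$ does not contain both $a$ and $b$, then both sides vanish.

Suppose that $a,b\in T$. By (4), the left side is $-p^T$ if $T$ is stable in $G$, and $0$ otherwise. The right side is $-p_ap_b\Pr_H[T-\{a,b\}\subseteq X]$. The set $T-\{a,b\}$ is a stable set of $H$ exactly when $T$ is stable in $G$, so the two sides agree by (4). $\square$

### 3.2. Building the graph adaptively

Suppose that each vertex $a$ carries a label $\mathrm{el}(a)\in\mathcal N$. An *exposure process* maintains a graph $G$, a set $U$ of *rejected* vertices of $G$, and a set $A\subseteq\mathcal N$. The other vertices of $G$ are *open*. Initially $A=U=\emptyset$, and two vertices are adjacent exactly when they have the same label. While an open vertex exists, the process performs the following step.

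1. It selects an open vertex $a$ and adds edges from $a$ to some other open vertices. These choices may depend on the entire history.
2. With probability $q(a,U)$, it *accepts* $a$: it adds $\mathrm{el}(a)$ to $A$ and deletes $\Gamma[a]$ from both $G$ and $U$. Otherwise, it adds $a$ to $U$.

**Lemma 3.3.** *Suppose that $G$ is light at all times in every execution. Then the final set $A$ dominates the vector $y$ given by $y(u):=\sum_{a:\,\mathrm{el}(a)=u}p_a$, where the sum is over the initial vertices.*

**Proof.** Fix a submodular $f$ and define

$$\Psi:=\mathbb E_G\big[f(A\cup\mathrm{el}(X))\ \big|\ X\cap U=\emptyset\big].$$

The initial graph is a disjoint union of cliques. Applying Lemma 3.1 to one clique gives $y(u)<1$. Choose at most one vertex from each clique, independently between cliques, taking $a$ with probability $p_a$. This random set has the inclusion probabilities (4), so its distribution is $\sigma_G$. Hence initially $\Psi=F(y)$. At the end, every vertex of $G$ lies in $U$, so $\Psi=f(A)$. It remains to show that $\Psi$ does not decrease in expectation.

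In part 1 of a step, add the new edges one at a time, and let $ab$ be one of them. Its endpoints have distinct labels $u$ and $v$, because vertices with equal labels are already adjacent. By (5),

$$\Psi=\frac{\mathbb E_G[h(X)]}{Z(U)},\qquad\text{where } h(X):=\mathbf 1[X\cap U=\emptyset]\,f(A\cup\mathrm{el}(X)).$$

Since $a,b\notin U$, the new edge does not change $Z(U)$. For the same reason, with $B:=A\cup\mathrm{el}(X)$, the expression inside $\mathbb E_H$ in Lemma 3.2 equals

$$\mathbf 1[X\cap U=\emptyset]\,\big(f(B+u)+f(B+v)-f(B+u+v)-f(B)\big).$$

This is non-negative by submodularity. Thus adding the edge does not decrease $\Psi$.

In part 2, equation (6) says that $a$ is accepted with the conditional probability of the event $a\in X$. Given $a\in X$ and $X\cap U=\emptyset$, the set $X-a$ has distribution $\sigma_{G-\Gamma[a]}$ conditioned on avoiding $U-\Gamma(a)$. Given $a\notin X$ and $X\cap U=\emptyset$, the set $X$ has distribution $\sigma_G$ conditioned on avoiding $U+a$. These are the distributions that define $\Psi$ after acceptance and after rejection, respectively. So part 2 preserves the expectation of $\Psi$. $\square$

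The definition of $q(a,U)$ involves exponentially large alternating sums. We can toss a coin of this bias without evaluating them.

**Lemma 3.4.** *In a light graph with rational $p$ and $\mu$, a coin of bias exactly $q(a,U)$ can be tossed in expected time polynomial in the input size and $1/\delta$.*

**Proof.** With $r$, $b_i$ and $U_i$ as in Lemma 3.1, let $\gamma:=p_a/(\mu(1-\mu)^r)$. By (2), $\gamma\le1-\delta$. A *$\mu$-coin* shows heads with probability $\mu$. Consider the following procedure, in which all tosses are independent.

```
TEST(a, U)
With probability 1 − γ, return false
For i = 1, ..., r:
    While a fresh μ-coin shows heads:
        If TEST(b_i, U_i) returns false, return false
Return true
```

We claim that TEST$(a,U)$ returns true with probability $q(a,U)/\mu$. By induction on $|U|$, the $i$-th while loop finishes without a failure with probability

$$\sum_{t\ge0}q(b_i,U_i)^t(1-\mu)=\frac{1-\mu}{1-q(b_i,U_i)}.$$

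Multiplying these probabilities by $\gamma$ and using (3) proves the claim. The required coin shows heads when TEST$(a,U)$ returns true and one further $\mu$-coin shows heads.

Every call fails in its first line with probability at least $\delta$, and any failure ends the entire recursion. So the expected number of calls is at most $1/\delta$. Apart from tosses that start a new call, each call tosses at most $|V|+1$ coins. All biases are rational numbers of polynomial length. $\square$

### 3.3. The algorithm

We now construct an exposure process that keeps $A$ independent and $G$ light. We may assume $x\neq0$. Let $\ell$ be the largest number of terms in one of the given convex combinations, and set

$$\delta:=\frac{\varepsilon}{3},\qquad c:=\frac{1-\varepsilon}{4k},\qquad K:=\Big\lceil\frac{\ell}{\delta}\Big\rceil,\qquad\Delta:=k(K+\ell).$$

**Tokens and bins.** Give each element $u$ exactly $n_u:=\lceil Kx(u)\rceil\le K$ *tokens*. Let $m$ be the total number of tokens.

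For each system $j$ and each $i$, create $\lceil K\lambda_{ji}\rceil$ *bins* of type $J_{ji}$. System $j$ then has at most $K+\ell$ bins. The number of its bins whose type contains $u$ is an integer that is at least $Kx(u)$, and hence at least $n_u$. Place the tokens of $u$ into distinct such bins. For each $j$, this partitions all tokens into bins. The tokens in one bin belong to distinct elements, and these elements form a member of $\mathcal I_j$.

**Vertices and weights.** Let

$$\mu:=\frac{\delta}{\Delta(m+1)},\qquad\rho:=(1-\mu)^\Delta,$$

and let $L$ be the least positive integer with $\rho^L\le1/2$. Since $\rho\le e^{-\delta/(m+1)}$, we have $L\le\lceil(m+1)/\delta\rceil$. A token $t$ of an element $u$ has $L$ vertices $(t,0),\dots,(t,L-1)$, all labelled $u$. Their weights are

$$p_{(t,i)}:=\frac{c\,x(u)}{n_u}\cdot\frac{(1-\rho)\rho^i}{1-\rho^L}.\tag{7}$$

The weights of all vertices labelled $u$ sum to $c\,x(u)$.

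**Repairs.** A token is *live* if it has an open vertex. We maintain the following invariant.

> $(\ast)$ For every $j$ and every bin of system $j$, the set $J$ of elements of the live tokens in that bin satisfies $A\cap J=\emptyset$ and $A\cup J\in\mathcal I_j$.

Let $t$ be a live token of an element $u$. By $(\ast)$, we have $u\notin A$, and $A+u$ is independent in every system. Apply Lemma 1.7 to $A$, $u$ and the set $J$ of each bin. In each bin, mark the tokens of the elements that the lemma deletes, and let $D(t)$ be the set of all marked tokens. Then

$$|D(t)|\le\sum_jk_j(K+\ell)=\Delta,$$

and $D(t)$ contains every live token of $u$, including $t$.

The bound on $|D(t)|$ limits the number of edges that a vertex creates. It does not limit the number that a vertex receives. For that purpose each token has a counter $\beta(t)$, and we always serve a live token with the largest counter. The algorithm is stated in Fig. 2.

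```
EXACTRRGREEDY
Input: an instance of order k, with its convex combinations, and ε
Create the tokens, bins and vertices
Join every two vertices that have the same label
Initialize A ← ∅, U ← ∅, and β(t) ← 0 for every token t
While a live token exists:
    Let t be a live token with largest β(t)
    Let a = (t, i) be its open vertex with least i
    Join a to every other open vertex of the tokens in D(t)
    β(t) ← max{β(t) − Δ, 0}
    β(t') ← β(t') + 1 for every t' in D(t)
    With probability q(a, U):
        A ← A + el(a), and delete Γ[a] from G and from U
    Otherwise:
        U ← U + a
Return A
```
**Fig. 2.** Rounding with exact marginals.

### 3.4. Proof of Theorem 1.3

Every added edge is incident to the selected vertex, which stops being open in the same iteration. So at the start of an iteration, two open vertices are adjacent only if they have the same label. Since $D(t)$ contains all live tokens of that label, we obtain the following fact.

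> $(\ast\ast)$ Once the new edges have been added, the open neighbors of $a$ are exactly the other open vertices of the tokens in $D(t)$.

**Claim 3.5.** *Invariant $(\ast)$ always holds, and $A$ is always a common independent set.*

**Proof.** Both statements hold initially. A rejection leaves $A$ unchanged and can only shrink the set of live tokens. After an acceptance, no token of $D(t)$ is live, by $(\ast\ast)$. Lemma 1.7 then gives $(\ast)$ for the new set $A$, which we have already seen to be a common independent set. $\square$

**Claim 3.6.** *As long as a vertex $(t',i)$ is in $G$, its degree is at most $\Delta(L+m+i)$.*

**Proof.** We first show that the counters of the live tokens always sum to at most $m\Delta$. Consider an iteration that selects $t$.

- If $\beta(t)\ge\Delta$, the sum drops by $\Delta$ and then rises by $|D(t)|\le\Delta$.
- If $\beta(t)<\Delta$, all live counters are at most $\Delta-1$ before the update, and hence at most $\Delta$ after it.

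The sum cannot rise when tokens stop being live. This proves the bound. In particular, no counter ever exceeds $m\Delta$.

Say that an iteration *hits* $t'$ if $t'\in D(t)$. Each hit adds 1 to $\beta(t')$, and each selection of $t'$ subtracts at most $\Delta$. So while $t'$ has been selected at most $i$ times, it has been hit at most $(m+i)\Delta$ times.

Let $b=(t',i)$. Until $b$ is selected or deleted, $t'$ is live and has been selected at most $i$ times. Each neighbor of $b$ selected during this period was selected in an iteration that hit $t'$, by $(\ast\ast)$. So there are at most $(m+i)\Delta$ such neighbors.

Before $b$ is selected, its remaining neighbors have the same label as $b$, so there are at most $KL\le\Delta L$ of them. When $b$ is selected, its open neighbors number at most $|D(t')|\,L\le\Delta L$, by $(\ast\ast)$. After that iteration, $b$ gains no edges. $\square$

**Claim 3.7.** *The graph $G$ is always light.*

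**Proof.** We have

$$\frac{x(u)}{n_u}\le\frac1K,\qquad 1-\rho\le\mu\Delta,\qquad 1-\rho^L\ge\frac12,\qquad\frac{\Delta}{K}\le k(1+\delta).$$

Substituting these into (7) gives

$$p_{(t,i)}\le2ck(1+\delta)\,\mu\rho^i=\tfrac12(1-3\delta)(1+\delta)\,\mu\rho^i\le\tfrac12(1-\delta)^2\mu\rho^i .$$

The minimality of $L$ gives $\rho^L>\rho/2$. Bernoulli's inequality gives $\rho^{m+1}\ge1-\mu\Delta(m+1)=1-\delta$. Hence $\rho^{L+m}\ge(1-\delta)/2$, and

$$p_{(t,i)}\le(1-\delta)\,\mu\,\rho^{L+m+i}=(1-\delta)\,\mu\,(1-\mu)^{\Delta(L+m+i)}.$$

Now (2) follows from Claim 3.6. $\square$

**Proof of Theorem 1.3.** EXACTRRGREEDY is an exposure process, and by Claim 3.5 its output is a common independent set. By Claim 3.7 and Lemma 3.3, the output dominates $cx$.

There are at most $mL$ iterations. The numbers $m$, $L$ and $\Delta$, and the bit lengths of the weights, are polynomial in the input size, $k$ and $1/\varepsilon$. By Lemmas 1.7 and 3.4, each iteration takes expected polynomial time.

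Rationality of the data was used only for the running time. For the last assertion, let $\varepsilon\to0$. The distributions on common independent sets form a compact set, so a subsequence of the output distributions converges. Since each $F$ is continuous, the limit dominates $x/(4k)$. $\square$

**Proof of Corollary 1.4.** The functions of $S$ given by $\pm\mathbf 1[u\in S]$, $-\mathbf 1[T\subseteq S]$, $-\mathbf 1[T\cap S=\emptyset]$ and $-\varphi(w(S))$ are submodular. This gives parts 1 and 2.

For part 3, the function $-e^{-\eta f}$ has marginal values $e^{-\eta f(S)}\big(1-e^{-\eta f(u|S)}\big)$. These are non-increasing in $S$, so the function is submodular. Hence $\mathbb E[e^{-\eta f(R)}]\le\mathbb E[e^{-\eta f(S(y))}]$.

The function $f$ is *self-bounding*, meaning that $0\le f(S)-f(S-u)\le1$ and $\sum_u\big(f(S)-f(S-u)\big)\le f(S)$. Boucheron, Lugosi and Massart [4] proved that a self-bounding function $W$ of independent variables satisfies $\mathbb E[e^{\lambda W}]\le\exp\big((e^\lambda-1)\mathbb E[W]\big)$ for all real $\lambda$. Markov's inequality now bounds the probability in part 3 by

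$$\exp\Big(\big(\eta(1-\eta)+e^{-\eta}-1\big)F(y)\Big)\le e^{-\eta^2F(y)/2}.\qquad\square$$

**Remark 3.8.** The function $-e^{-\eta f}$ is also monotone. So part 3 holds for STATIONARYRRGREEDY as well, with the larger vector $y$ of Theorem 1.1.

## 4. Extendibility is necessary

A failure of extendibility can always be seen as a star in some contraction.

**Lemma 4.1.** *Let $k\ge2$, and suppose that $\mathcal I$ is not $(k-1)$-extendible. Then some contraction $\mathcal I'$ has an independent set $Q$ of size $k$ and an element $u\notin Q$ such that $\{u\}\in\mathcal I'$, but $\{u,v\}\notin\mathcal I'$ for every $v\in Q$.*

**Proof.** Let $A\subseteq B$ and $u$ violate the definition of $(k-1)$-extendibility. Choose a maximal $C$ with $A\subseteq C\subseteq B$ and $C+u\in\mathcal I$. Then $|B-C|\ge k$, since otherwise $Y=B-C$ would satisfy the definition. Take $\mathcal I'=\mathcal I/C$, and let $Q$ consist of any $k$ elements of $B-C$. By the maximality of $C$, each pair $\{u,v\}$ with $v\in Q$ is dependent in $\mathcal I'$. $\square$

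**Proof of Theorem 1.5.** (i) The first assertion follows from Theorem 1.3, because contractions of $\mathcal I$ are $k$-extendible. The second is vacuous for $k=1$, so let $k\ge2$. Take $\mathcal I'$, $Q$ and $u$ from Lemma 4.1, and define

$$x:=\tfrac12\chi^{\{u\}}+\tfrac12\chi^Q\in P(\mathcal I'),\qquad f(S):=\mathbf 1[u\in S]+\mathbf 1[S\cap Q\ne\emptyset].$$

The function $f$ is monotone and submodular, and it is at most 1 on $\mathcal I'$. On the other hand, $F(cx)=c/2+1-(1-c/2)^k$. So the inequality $\max_{I\in\mathcal I'}f(I)\ge F(cx)$, which follows from $c$-roundability, requires $c/2\le e^{-ck/2}$.

With $w:=ck/2$, this says $we^w\le k$. Since $e^w-1\le we^w$, we obtain $w\le\ln(k+1)$, that is, $c\le2\ln(k+1)/k$.

(ii) Theorem 1.3 gives (a)⇒(b), and (b)⇒(c) is immediate. The argument for (i) used only the inequality in (c), and $2\ln(k+1)/k\to0$. Since the class is closed under contraction, this gives (c)⇒(a).

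The implication (b)⇒(d) follows as in Corollary 1.4(1). Under (d), the variance of $|R\cap T|$ is at most its mean $c\,x(T)$. Chebyshev's inequality then gives (e) with $\psi(t)=\min\{1,1/(ct)\}$.

Finally, assume (e), and suppose that some member of the class is not $(k-1)$-extendible. For $\mathcal I'$ and $x$ as above,

$$\frac c2\le\Pr[u\in R]\le\Pr[R\cap Q=\emptyset]\le\psi(k/2).$$

Since $\psi(t)\to0$, this bounds $k$, which proves (a). $\square$

**Remark 4.2.** The logarithm in Theorem 1.5(i) cannot be removed. Let $\mathcal I$ consist of $\{u\}$ and all subsets of a $k$-element set $Q$ not containing $u$. Its contractions by nonempty sets are matroids.

Suppose that $(1-c)^k\ge c$, which holds for $c=(\ln k)/(2k)$ when $k$ is large. Given $x\in P(\mathcal I)$, sample $S\subseteq Q$ independently with probabilities $c\,x(v)$. If $S$ is empty, replace it by $\{u\}$ with probability $c\,x(u)/\Pr[S=\emptyset]\le1$. For every submodular $f$, the result has expected value $\mathbb E[f(S)]+c\,x(u)f(u|\emptyset)\ge F(cx)$. So $\mathcal I$ is $c$-roundable.

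## 5. Conclusions and open problems

We showed that residual greedy processes match independent sampling at scale $\Omega(1/k)$ in every $k$-extendible system. We also showed that, in a contraction-closed class, no constant scale is possible without bounded extendibility. These are rounding theorems. They do not improve the approximation ratio for maximizing a single submodular function, and they do not address the conjectures of [3] on the ratio of RRGREEDY.

For monotone functions, the optimal scale over all instances of order $k$ is $(\ln2)/k+O(1/k^2)$. Our tight example uses two systems. Is the optimal scale for a single $k$-extendible system exactly $1/k$? This would match Theorem 1.2(b), and for $k=1$ it is the guarantee of pipage rounding.

For domination, the best asymptotic constant over instances of order $k$ lies between $1/4$ and $\ln2$, and we do not know its value. We also do not know whether scale $\Omega(1/k)$ can be reached efficiently in a general $k$-extendible system when $x$ is given without a convex decomposition.

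## Appendix A

### A.1. Upper bounds on the scale

**Proof of Theorem 1.2.** (a) Let $d:=k-2$ and $r:=2d$. The ground set is partitioned into *blocks* $B_1,\dots,B_r$, and also into two *sides* $Q_0,Q_1$. Every block has $d$ elements on each side. Let $\mathcal I_1$ consist of all subsets of a single block, together with all subsets of a single side that have at most $d$ elements. Let $\mathcal I_2$ be the partition matroid that allows at most one element from each block.

We check that $\mathcal I_1$ is $(d+1)$-extendible. Let $A\subseteq B\in\mathcal I_1$ and $u\notin B$ with $A+u\in\mathcal I_1$. By symmetry, assume that $u\in Q_0\cap B_i$. Note that $B$ has at most $d$ elements on each side.

- Suppose that $A\cap Q_1=\emptyset$. Then $|A|\le d-1$. Remove $B\cap Q_1$ from $B$. If $|B\cap Q_0|=d$, also remove one element of $(B\cap Q_0)-A$. After these at most $d+1$ removals, $u$ can be added.
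- Suppose that $A\cap Q_1\ne\emptyset$. Then $A+u\subseteq B_i$. If $B$ meets $Q_0$, then $B$ lies in a block, which must be $B_i$, and no removal is needed. Otherwise $|B|\le d$, and we remove $B-A$.

So the instance has order $d+2=k$. Let $x$ equal $1/r$ everywhere. It is the average of the vectors $\chi^{B_i}$, and $x(B_i)=1$ for every $i$. Hence $x\in P(\mathcal I_1)\cap P(\mathcal I_2)$.

Let $f(S)$ be the number of sides that $S$ meets. A member of $\mathcal I_1$ that meets both sides has two elements in one block, so it is not in $\mathcal I_2$. Thus $f\le1$ on common independent sets. Since $x(Q_0)=x(Q_1)=d$, we have $F(cx)\ge2(1-e^{-cd})$. This exceeds 1 when $c>(\ln2)/d$.

(b) Take $r$ disjoint blocks of size $k$, and call a set independent if it lies within one block. Every independent set has at most $k$ elements, so the system is $k$-extendible. Let $x$ equal $1/r$ everywhere, and let $f(S)$ be the number of blocks that $S$ meets. Then $f\le1$ on independent sets. As $r\to\infty$,

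$$F(cx)=r\big(1-(1-c/r)^k\big)\to ck>1 .$$

(c) Take elements $a_i,b_i$ for $i\in\mathbb Z_k$. For $j\in\mathbb Z_k$, the $j$-th matroid allows at most one element from each pair $\{a_i,b_{i+j}\}$. No common independent set contains both some $a_i$ and some $b_{i'}$. Let $x$ equal $1/2$ everywhere, and let $f(S)$ count how many of the two sets $\{a_i:i\in\mathbb Z_k\}$ and $\{b_i:i\in\mathbb Z_k\}$ meet $S$. Then $f\le1$ on common independent sets, while $F(cx)=2\big(1-(1-c/2)^k\big)$. This exceeds 1 when $c>2(1-2^{-1/k})$. $\square$

### A.2. No constant scale for $(1+\varepsilon)$-systems

An independence system is a *$p$-system* if, for every $Y\subseteq\mathcal N$, the sizes of the maximal independent subsets of $Y$ differ by a factor of at most $p$.

**Proposition A.1.** *For every $\varepsilon\in(0,1]$ and infinitely many $n$, there are a $(1+\varepsilon)$-system $\mathcal I$ on $n$ elements, a point $x\in P(\mathcal I)$ and a monotone submodular $f$ such that $\max_{I\in\mathcal I}f(I)\ge F(cx)$ requires $c=O(\log n/\sqrt{\varepsilon n})$.*

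**Proof.** Let $t\ge1$ be an integer and $r:=\lceil t/\varepsilon\rceil$. The ground set consists of an element $u$ and disjoint sets $W_1,\dots,W_r$ of size $t$. So $n=rt+1\le3t^2/\varepsilon$. A set is dependent exactly when it contains $u$ and meets every $W_i$.

The maximal independent subsets of a dependent set $Y$ are $Y-u$ and the sets $Y-W_i$. Each has at least $r$ elements, and their sizes differ by at most $t-1$. Hence $\mathcal I$ is a $(1+\varepsilon)$-system.

Let $x$ equal $1/2$ everywhere. It is the average of $\chi^{\{u\}}$ and $\chi^{\mathcal N-u}$, so it lies in $P(\mathcal I)$. Let $f(S)$ count how many of the sets $\{u\},W_1,\dots,W_r$ meet $S$. Then $f\le r$ on $\mathcal I$, while $F(cx)\ge c/2+r-re^{-ct/2}$.

With $w:=ct/2$, the inequality $F(cx)\le r$ requires $we^w\le rt$. As in Section 4, this gives $w\le\ln(rt+1)=\ln n$. Therefore $c\le2(\ln n)/t$, and $t\ge\sqrt{\varepsilon n/3}$. $\square$

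## References

[1] M. Adamczyk, S. Arndt, B. Moseley, K. Pruhs, M. Zlatin, Matroid contention resolution with concentration, arXiv:2607.09268, 2026.

[2] M. Adamczyk, M. Włodarczyk, Random order contention resolution schemes, in: FOCS, 2018, pp. 790–801.

[3] K. Bérczi, K. Chandrasekaran, T. Király, A. Pillai, Analyzing Residual Random Greedy for monotone submodular maximization, Inf. Process. Lett. 180 (2023).

[4] S. Boucheron, G. Lugosi, P. Massart, A sharp concentration inequality with applications, Random Struct. Algorithms 16 (2000) 277–292.

[5] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz, Submodular maximization with cardinality constraints, in: SODA, 2014, pp. 1433–1452.

[6] G. Călinescu, C. Chekuri, M. Pál, J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011) 1740–1766.

[7] C. Chekuri, J. Vondrák, R. Zenklusen, Dependent randomized rounding via exchange properties of combinatorial structures, in: FOCS, 2010, pp. 575–584. See also arXiv:0909.4348.

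[8] C. Chekuri, J. Vondrák, R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, in: SODA, 2011, pp. 1080–1097.

[9] C. Chekuri, J. Vondrák, R. Zenklusen, Submodular function maximization via the multilinear relaxation and contention resolution schemes, SIAM J. Comput. 43 (2014) 1831–1879.

[10] W.H. Cunningham, Testing membership in matroid polyhedra, J. Comb. Theory, Ser. B 36 (1984) 161–188.

[11] P. Erdős, J.L. Selfridge, On a combinatorial game, J. Comb. Theory, Ser. A 14 (1973) 298–301.

[12] J. Mestre, Greedy in approximation algorithms, in: ESA, 2006, pp. 528–539.

[13] R.A. Moser, G. Tardos, A constructive proof of the general Lovász local lemma, J. ACM 57 (2010), Article 11.

[14] F.V. Qiu, S. Singla, Submodular dominance and applications, arXiv:2207.04957, 2022.

[15] A.D. Scott, A.D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, J. Stat. Phys. 118 (2005) 1151–1261.

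[16] J.B. Shearer, On a problem of Spencer, Combinatorica 5 (1985) 241–245.

[17] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan, Dependent rounding and its applications to approximation algorithms, J. ACM 53 (2006) 324–360.

[18] J. Beck, Remarks on positional games. I, Acta Math. Acad. Sci. Hungar. 40 (1982) 65–71.

[19] The complexity of submodular matching in streams and dynamic graphs, arXiv:2612.27898, 2026.
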